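# Explicit Dirichlet shape estimators for count data and the number of sample means needed for efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study moment-type estimators of $k\ge2$ Dirichlet shape parameters when each composition is observed through the same number $n\ge2$ of multinomial trials. Estimators based on classical moments of a fixed order have worst-case asymptotic efficiency $O(1/\log n)$. We introduce an explicit estimator that uses nine sample means per category and has efficiency at least $1/2$ for every linear combination of the parameters, whatever $k$, $n$ and the shapes. It is the first member of a sequence whose member of order $d$ uses $51d+9$ means per category and has efficiency at least $1-2^{7-2d}$. For each $p$, all members of sufficiently high order are at least as efficient, in the matrix sense and at every parameter value, as every moment-type estimator based on moments of order at most $p$. Finally, we prove a matching lower bound. For $n\ge k$ and $0<\varepsilon\le1/2$, the least number of sample means with which a smooth moment-type estimator can have efficiency $1-\varepsilon$ at all shape vectors is of exact order $k\min\{n,\log(1/\varepsilon)\}$.

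## 1 Introduction

Category probabilities are often observed only through counts. When the probabilities are Dirichlet, the counts follow the Dirichlet-multinomial distribution (Mosimann, 1962). With $k$ categories and $n$ trials, its likelihood depends on a table of $kn$ frequencies (Sklar, 2014) and is maximized iteratively (Minka, 2000). Explicit estimators replace this table by a few sample means. It is therefore natural to ask which means should be kept, how many are needed, and how much information is lost.

For exactly observed data, score adjustment pairs ordinary moments with logarithms. It was developed for the gamma and beta distributions by Wiens et al. (2003), Ye and Chen (2017) and Tamae et al. (2020), and for the Dirichlet by Oikonomidis and Trevezas (2023). Oikonomidis and Trevezas (2026) compared the score-adjusted estimator (SA) with a pooled moment estimator (M2). They proved that the difference of the asymptotic covariance matrices is indefinite unless all shapes are equal. They also showed that SA is better componentwise when all shapes are at least 1, and that it can be worse when one is small. Small shapes are also the ones that produce zero counts, at which SA cannot be computed.

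For counts, M2 carries over directly, and pooling of this kind is standard in population genetics (Weir and Cockerham, 1984). Tamae et al. (2022) applied score adjustment to the gamma-Poisson and beta-binomial distributions, and Nik and Weiß (2023) derived negative binomial estimators from Stein identities. Full efficiency can be reached by a likelihood step, as in Chang et al. (2023), or by parameter-dependent test functions, as in Ebner et al. (2023). For counts, both devices return to the whole frequency table. We know of no earlier efficiency bound that is uniform over the Dirichlet-multinomial family for a bounded number of means per category, and of no lower bound on that number.

Our main result determines the required number of means up to absolute constants. Let $m^*(k,n,\varepsilon)$ be the least number of sample means with which a moment-type estimator, in the sense of Definition 2, has efficiency at least $1-\varepsilon$ at every shape vector. We prove that
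$$
m^*(k,n,\varepsilon)\asymp k\min\{n,\log(1/\varepsilon)\},\qquad n\ge k\ge2,\quad 0<\varepsilon\le\tfrac12 .
$$
The lower bound covers arbitrary moment functions, including functions of several categories. The upper bound holds for all $n,k\ge2$. It is attained by rational functions of sample means, in which harmonic numbers take the place of logarithms. The simplest of these estimators never has more than twice the asymptotic variance of maximum likelihood. Those of high enough order dominate the count version of M2 in the matrix sense, with no threshold on the shapes. Throughout, all observations have the same number of trials, and efficiency refers to the limit as the number of observations grows.

Section 2 fixes notation and recalls the tools we need. Section 3 constructs the estimators. Section 4 treats the simplest one, and Section 5 the whole sequence. Section 6 proves the lower bound, and Section 7 concludes. Two technical lemmas are given in the Appendix.

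## 2 Background

We write $(x)_j$ and $x_{[j]}$ for rising and falling factorials, $H_y=\sum_{l=1}^y1/l$, and $\Delta f(y)=f(y+1)-f(y)$. The digamma and trigamma functions are $\psi$ and $\psi_1$. A bar denotes the mean over a random sample of size $N$. We use two classical inequalities:

- *Chebyshev:* functions that are monotone in opposite directions have non-positive covariance.
- *Kantorovich:* $\mathbb E(V)\mathbb E(1/V)\le9/8$ if $V$ takes values in an interval $[c,2c]$ with $c>0$.

**Definition 1.** Let $n,k\ge2$, $\boldsymbol\alpha\in(0,\infty)^k$, $\theta=\sum_i\alpha_i$ and $\beta_i=\theta-\alpha_i$. We write $\mathbf Y\sim\mathcal{DM}_k(n,\boldsymbol\alpha)$ if
$$
P(\mathbf Y=\mathbf y)=\frac{n!}{(\theta)_n}\prod_{i=1}^k\frac{(\alpha_i)_{y_i}}{y_i!},\qquad y_1+\dots+y_k=n .
$$

The score $\mathbf S$ and the diagonal of the Fisher information $\mathbf I$ are
$$
S_i=\sum_{l=0}^{Y_i-1}\frac1{\alpha_i+l}-\sum_{l=0}^{n-1}\frac1{\theta+l},\qquad
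I_{ii}=\mathbb E\sum_{l=0}^{Y_i-1}\frac1{(\alpha_i+l)^2}-\sum_{l=0}^{n-1}\frac1{(\theta+l)^2}. \tag{1}
$$
Lemma 2 below shows that $\mathbf I$ is positive definite.

**Definition 2.** A *moment-type estimator with $m$ means* is $g(\overline{h(\mathbf Y)})$, where $h$ takes values in $\mathbb R^m$, $g$ is continuously differentiable near each point $\mathbb E_{\boldsymbol\alpha}h$, and $g(\mathbb E_{\boldsymbol\alpha}h)=\boldsymbol\alpha$ for all $\boldsymbol\alpha$. The functions $g$ and $h$ may depend on $n$ and $k$. If $\boldsymbol\Sigma$ is the asymptotic covariance matrix, the *efficiency* at $\boldsymbol\alpha$ is the largest $e$ for which $\boldsymbol\Sigma^{-1}\succeq e\,\mathbf I$.

Thus the efficiency is the smallest ratio, over all linear combinations of the parameters, of the Cramér–Rao bound to the asymptotic variance. The next fact is standard.

**Proposition 1.** *Let $\boldsymbol\phi=\nabla g(\mathbb Eh)(h-\mathbb Eh)$, so that $\boldsymbol\Sigma=\operatorname{Cov}(\boldsymbol\phi)$. The squared $L^2$ distance from $\mathbf v^\top\mathbf S$ to the span of the components of $\boldsymbol\phi$ is $\mathbf v^\top(\mathbf I-\boldsymbol\Sigma^{-1})\mathbf v$. Moreover, $m\ge k$.*

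*Proof.* Differentiating $g(\mathbb E_{\boldsymbol\alpha}h)=\boldsymbol\alpha$ shows that $\mathbb E(\boldsymbol\phi\mathbf S^\top)$ is the identity matrix. Hence $m\ge k$, and the projection of $\mathbf S$ is $\boldsymbol\Sigma^{-1}\boldsymbol\phi$. ∎

The count version of M2 is
$$
\widetilde\alpha_i=\frac{1-\sum_lx_l'}{\sum_l(x_l'-x_l^2)}\,x_i,\qquad x_l=\frac{\overline{Y_l}}{n},\quad x'_l=\frac{\overline{Y_l(Y_l-1)}}{n(n-1)}. \tag{2}
$$
It is a moment-type estimator, because $x_l$ and $x_l'$ are unbiased for the first two moments of the underlying probability.

We also need some facts about one category. Let $\mathcal B(n,a,b)$ be the beta-binomial law, with $\theta=a+b$, so that $Y_i\sim\mathcal B(n,\alpha_i,\beta_i)$. A subscript $i$ on a univariate quantity refers to these parameters. Let $\mathbb E_j$ denote expectation under $\mathcal B(n-j,a+j,b+j)$, let $\|\cdot\|$ be the $L^2$ norm under $\mathbb E_0$, and let $S=\psi(Y+a)-\mathbb E_0\psi(Y+a)$. For $f$ on $\{0,\dots,n-1\}$, define the Stein operator
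$$
\mathcal Af(y)=y(n-y+b)f(y-1)-(n-y)(y+a)f(y),\qquad 0\le y\le n,
$$
where a term with a zero coefficient is omitted. Summation by parts gives
$$
\mathbb E_0(g\,\mathcal Af)=\mathbb E_0\{(n-Y)(Y+a)f\,\Delta g\}=\kappa\,\mathbb E_1(f\,\Delta g),\qquad\kappa=\frac{nab(n+\theta)}{\theta(\theta+1)}. \tag{3}
$$
In particular, $\mathcal A$ is injective and $\mathbb E_0\mathcal Af=0$.

The orthonormal polynomials $Q_0,\dots,Q_n$ under $\mathbb E_0$, with positive leading coefficients, are the Hahn polynomials (Koekoek et al., 2010, §9.5). Their difference equation and Rodrigues formula read
$$
\mathcal A\Delta Q_j=\mu_jQ_j,\qquad \mathbb E_0(gQ_j)=C_j\,\mathbb E_j(\Delta^jg), \tag{4}
$$
where
$$
\mu_j=j(j+\theta-1),\qquad C_j=\left\{\frac{n_{[j]}(a)_j(b)_j(n+\theta)_j}{j!\,(\theta)_{2j}(\theta+j-1)_j}\right\}^{1/2}.
$$
The $\Delta Q_j$ are the orthogonal polynomials under $\mathbb E_1$, and their eigenvalues are $\mu_j-\mu_1$. Expanding in them gives
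$$
\mathcal E(f,g):=\kappa\,\mathbb E_1\{(n-1-Y)(Y+a+1)\,\Delta f\,\Delta g\}=\sum_{j\ge2}\frac{\mathbb E_0(Q_j\mathcal Af)\,\mathbb E_0(Q_j\mathcal Ag)}{\lambda_j}, \tag{5}
$$
where
$$
\lambda_j=\frac{\mu_j}{\mu_j-\mu_1}=\frac{j(j+\theta-1)}{(j-1)(j+\theta)}\in[1,2]
$$
is decreasing in $j$. We write $\mathcal E(f)=\mathcal E(f,f)$.

## 3 A score-adjusted estimator for counts

The first lemma computes the Hahn coefficients of the score. It also shows that multiplying the score by a rising factorial rescales the higher coefficients by explicit factors.

**Lemma 1.** *For $1\le j\le n$, we have $s_j:=\mathbb E_0(SQ_j)=(-1)^{j-1}\sqrt{w_j}$, where*
$$
w_j=\gamma_j\frac{(b)_j}{(a)_j},\qquad\gamma_j=\frac{n_{[j]}(j-1)!}{(n+\theta)_j(\theta)_j}\Big(\frac1j+\frac1{j+\theta-1}\Big). \tag{6}
$$
*If $W_m(y)=(y+a)_m/\mathbb E_0(Y+a)_m$ and $j>m$, then*
$$
\mathbb E_0\{W_m\,\psi(Y+a)\,Q_j\}=\pi_m(j)\,s_j,\qquad\pi_m(j):=\prod_{l=1}^m\frac{-\mu_l}{\mu_j-\mu_l}. \tag{7}
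$$

*Proof.* Let $p_t(y)=\Gamma(y+a+t)/\Gamma(y+a)$. Then $\Delta^jp_t(y)=t_{[j]}\Gamma(y+a+t)/\Gamma(y+a+j)$. Formula (4) and Vandermonde's identity give
$$
\frac{\mathbb E_0(p_tQ_j)}{\mathbb E_0p_t}=\frac{C_j(\theta)_{2j}}{(a)_j(n+\theta)_j}\cdot\frac{t_{[j]}}{(\theta+t)_j}.
$$
Differentiation at $t=0$ yields (6).

At $t=m<j$ the right side vanishes, and $\partial_tp_t$ equals $(y+a)_m\psi(y+a)$ plus a polynomial of degree less than $m$. Differentiation at this point shows that the left side of (7) equals
$$
(-1)^m\frac{m!\,(j-m-1)!}{(j-1)!}\,\frac{(\theta)_j}{(\theta+m)_j}\,s_j .
$$
This is $\pi_m(j)s_j$, because $\mu_j-\mu_l=(j-l)(j+l+\theta-1)$. ∎

We set $w_j=\gamma_j=0$ for $j>n$. By (6), both sequences are non-increasing, and
$$
w_{j+1}\le\frac{j}{a+j}\,w_j. \tag{8}
$$
Define $J^{(p)}=\sum_{j\ge p+2}w_j$ and $J=J^{(0)}>0$.

The next lemma removes the dependence on the dimension. Its first part is in the spirit of the correlation bounds of Carlen et al. (2003) for the Kac walk.

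**Lemma 2.**

1. *For arbitrary functions $h_i$, $\ \operatorname{Var}\{\sum_ih_i(Y_i)\}\le2\sum_i\operatorname{Var}\{h_i(Y_i)\}$.*
2. *The projection of $S_i$ onto the polynomials in $\mathbf Y$ of degree at most $p$ is $\sum_{j\le p}s_{ij}Q_{ij}(Y_i)$. The covariance matrix $\mathbf I_{>p}$ of the residuals satisfies $\mathbf I_{>p}\succeq\operatorname{diag}(J_i^{(p)})$. In particular, $\mathbf I\succeq\operatorname{diag}(J_i)$.*

*Proof.* Given $Y_i$, every factorial moment of total order $j$ of the other counts is a multiple of $(n-Y_i)_{[j]}$. Conditioning on $Y_i$ therefore does not raise the degree of a polynomial. This proves the projection formula, and it shows that $Q_{ij}(Y_i)$ and $Q_{lj'}(Y_l)$ are orthogonal for $j\ne j'$.

For $l\neq i$,
$$
\mathbb E\{(Y_l)_{[j]}\mid Y_i\}=(n-Y_i)_{[j]}\,\frac{(\alpha_l)_j}{(\beta_i)_j}.
$$
Comparing leading coefficients, and then exchanging $i$ and $l$, gives
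$$
\mathbb E(Q_{ij}Q_{lj})=(-1)^j\sqrt{\rho_{ij}\rho_{lj}},\qquad\rho_{ij}=\frac{(\alpha_i)_j}{(\beta_i)_j}. \tag{9}
$$
Since $(\beta_i)_j\ge\sum_{l\ne i}(\alpha_l)_j$, we have $\sum_i\rho_{ij}/(1+\rho_{ij})\le1$. By the Cauchy–Schwarz inequality,
$$
\Big(\sum_i\sqrt{\rho_{ij}}\,|x_i|\Big)^2\le\sum_i(1+\rho_{ij})x_i^2 .
$$
Hence $\operatorname{Var}(\sum_ix_iQ_{ij})\le2\sum_ix_i^2$. Summing over $j$ proves part 1.

Let $\mathbf I_j$ be the covariance matrix of $(s_{ij}Q_{ij})_i$. By (6) and (9), all its off-diagonal entries equal $(-1)^j\gamma_j$. As $\gamma_j$ is non-increasing, the off-diagonal entries of $\mathbf I_{>p}$ equal $(-1)^{p+1}t\gamma_{p+1}$ for some $t\in[0,1]$. Therefore
$$
\mathbf I_{>p}-\operatorname{diag}(J_i^{(p)})=t\,\mathbf I_{p+1}+(1-t)\operatorname{diag}(\mathbf I_{p+1})\succeq0 .\qquad∎
$$

For $d\ge0$, let $\mathcal F_d$ be the space of functions on $\{0,\dots,n-1\}$ spanned by
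$$
y^m\ \ (0\le m\le8d),\qquad y^mH_y\ \ (0\le m\le d),\qquad \frac1{y+m}\ \ (1\le m<8d).
$$
Thus $\mathcal F_0$ is spanned by $1$ and $H_y$. Let $\mathbf f$ be a column vector whose entries form a basis of $\mathcal F_d$. Then $\mathcal A\mathbf f=\theta\mathbf A-a\mathbf B-\mathbf C$, where
$$
\mathbf A=y\mathbf f(y-1),\qquad\mathbf B=y\mathbf f(y-1)+(n-y)\mathbf f(y),\qquad\mathbf C=y(n-y)\{\mathbf f(y)-\mathbf f(y-1)\}
$$
do not depend on the parameters.

Our estimator is a two-step Stein estimator in the sense of Ebner et al. (2023), with the second test function chosen within this fixed space. Let $\widetilde{\mathcal A}_i$ be the operator of category $i$ evaluated at the estimator (2). With all functions evaluated at $Y_i$, set
$$
\widehat{\mathbf c}_i=\Big\{\overline{(\widetilde{\mathcal A}_i\mathbf f)(\widetilde{\mathcal A}_i\mathbf f)^\top}\Big\}^{-1}\,\overline{(n-Y_i)\mathbf f},\qquad
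(A_i,B_i,C_i)=\widehat{\mathbf c}_i^\top\big(\overline{\mathbf A},\overline{\mathbf B},\overline{\mathbf C}\big).
$$
The *harmonic estimator of order $d$*, denoted by $\mathrm{HA}_d$, solves the linear system
$$
A_i\sum_l\alpha_l-B_i\alpha_i=C_i,\qquad i=1,\dots,k. \tag{10}
$$
When no $B_i$ vanishes, the solution is
$$
\widehat\alpha_i=\frac{\widehat\theta A_i-C_i}{B_i},\qquad\widehat\theta=\frac{\sum_lC_l/B_l}{\sum_lA_l/B_l-1}.
$$

Let $D_d$ be the $L^2$ distance from $S$ to $\mathcal A\mathcal F_d$. In Section 4 we prove that $D_d^2\le D_0^2\le J/4$ for all $n,a,b$. The hypothesis of the next proposition is therefore always satisfied.

**Proposition 2.** *Suppose that $D_d^2<J/2$ for all $a,b>0$. Then $\mathrm{HA}_d$ is a moment-type estimator with at most $\min\{n,51d+9\}$ means per category, and it is a rational function of these means. Its asymptotic covariance matrix satisfies*
$$
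\boldsymbol\Sigma_d^{-1}\succeq\mathbf I-2\operatorname{diag}(D_{d,i}^2). \tag{11}
$$

*Proof.* The entries of $\mathbf A,\mathbf B,\mathbf C$ and $(n-y)\mathbf f$ are combinations of $\mathbb 1\{y=0\}$, $y^m$ with $m\le8d+1$, $y^mH_y$ with $m\le d+1$, and $1/(y+m)$ with $1\le m<8d$. These functions and their pairwise products are spanned by the constant and by:

- the indicator $\mathbb 1\{y=0\}$;
- $y^m$ for $1\le m\le16d+2$;
- $y^mH_y$ for $0\le m\le9d+2$;
- $y^mH_y^2$ for $0\le m\le2d+2$;
- $(y+m)^{-1}$, $(y+m)^{-2}$ and $H_y/(y+m)$ for $1\le m<8d$.

The list has at most $51d+9$ members. The constant and $n$ indicators also span them.

The Gram matrix of $\mathcal A_i\mathbf f$ is nonsingular, because $\mathcal A_i$ is injective. By (3), $\mathbb E(S_i\mathcal A_i\mathbf f)=\mathbb E\{(n-Y_i)\mathbf f\}$. So the population value $\mathbf c_i$ of $\widehat{\mathbf c}_i$ makes $U_i=\mathbf c_i^\top\mathcal A_i\mathbf f$ the projection of $S_i$ onto $\mathcal A_i\mathcal F_d$. By Lemma 2,
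$$
\operatorname{Cov}(\mathbf S-\mathbf U)\preceq2\operatorname{diag}(D_{d,i}^2)\prec\mathbf I .
$$
It follows that $\mathbf M=\mathbb E(\mathbf U\mathbf S^\top)$ is nonsingular, since $\mathbf M\mathbf v=\mathbf0$ would give $\operatorname{Var}\{\mathbf v^\top(\mathbf S-\mathbf U)\}\ge\mathbf v^\top\mathbf I\mathbf v$.

Differentiating $\mathbb E_{\boldsymbol\alpha}\mathcal A_i\mathbf f=\mathbf 0$ shows that the population coefficient matrix of (10) is $-\mathbf M$. The solution is therefore smooth near the population means and equals $\boldsymbol\alpha$ at them. Estimating $\mathbf c_i$ has no first-order effect, because $\mathbb E\mathcal A_i\mathbf f=\mathbf0$. Hence $\boldsymbol\phi=\mathbf M^{-1}\mathbf U$, and Proposition 1 gives $\mathbf I-\boldsymbol\Sigma_d^{-1}\preceq\operatorname{Cov}(\mathbf S-\mathbf U)$. ∎

## 4 Asymptotic efficiency with two test functions

We first show that classical moments of a fixed order cannot be uniformly efficient. This applies to M2, with $p=2$.

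**Proposition 3.** *Let $n\ge4$. If the components of $h$ are polynomials of degree at most $p$, then the efficiency at some $\boldsymbol\alpha$ is at most $4H_pH_n/(H_n^2-4)$.*

*Proof.* Take $\alpha_1=a=1/H_n$ and $\beta_1=1$. By (6), $w_j\le2/(aj)$. Also $P(Y_1=0)=\prod_{l=1}^n(1+a/l)^{-1}\le1/2$, so (1) gives $I_{11}\ge H_n^2/2-2$. By Proposition 1 and Lemma 2, the efficiency is at most $\sum_{j\le p}w_j/I_{11}$. ∎

One harmonic test function removes this defect.

**Theorem 1.** *For all $n\ge2$ and $a,b>0$, we have $D_0^2\le J/4$. Consequently, $\mathrm{HA}_0$ uses at most nine means per category and has efficiency at least $1/2$ for all $n,k\ge2$ and all $\boldsymbol\alpha$.*

*Proof.* The second statement follows from the first by (11) and Lemma 2. For the first, we compare $H(y)=H_y$ with the parameter-dependent function $F(y)=\psi(y+a+1)$.

Put $\xi=a(n+\theta)$. Direct substitution gives $\mathcal AF=\xi(W_1-1)\psi(y+a)-(n-y)$. Hence, by (7),
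$$
\mathbb E_0(Q_j\mathcal AF)=-\xi\lambda_js_j,\qquad j\ge2. \tag{12}
$$
By (3), and by (4) applied under $\mathbb E_1$, we have $\mathbb E_0(Q_j\mathcal AH)=-\xi\lambda_js_ju_j$, where
$$
u_j=\frac{\mathbb E_j\{1/(Y+1)_{j-1}\}}{\mathbb E_j\{1/(Y+a+1)_{j-1}\}}
=\mathbb E\,\frac{(V+a+1)_{j-1}}{(V+1)_{j-1}},\qquad V\sim\mathcal B(n-j,a+1,b+j).
$$
The last integrand is increasing in $j$ and decreasing in $V$. The law of $V$ is stochastically decreasing in $j$, because consecutive laws have likelihood ratio proportional to $n-j-V$. Therefore $u_j$ is increasing.

Let $\langle\cdot\rangle$ denote the average over $2\le j\le n$ with weights proportional to $\omega_j=\lambda_jw_j$. Since $\mathcal A1$ is a nonzero multiple of $Q_1$,
$$
\frac{D_0^2}{J}=1-\frac1\Lambda,\qquad\Lambda=\frac{\langle\lambda^{-1}\rangle\langle\lambda u^2\rangle}{\langle u\rangle^2}.
$$
We must show that $\Lambda\le4/3$. For $n=2$ we have $\Lambda=1$, so let $n\ge3$.

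By (5) and (12),
$$
K:=\frac{\langle u^2\rangle}{\langle u\rangle^2}=\frac{\mathcal E(F)\,\mathcal E(H)}{\mathcal E(F,H)^2}.
$$
With $z=y+1$, we have $\Delta F=1/(z+a)$ and $\Delta H=1/z$. The weight in (5) is proportional to $z(z+a)P(Z=z)$, where $Z$ has the law $\mathcal B(n-1,a,b+2)$ conditioned on $Z\ge1$. Hence
$$
K=\mathbb E(R)\,\mathbb E(1/R),\qquad R=\frac Z{Z+a}.
$$

Suppose that $a\le1$. Then $R\in[1/2,1]$, and the inequalities of Chebyshev and Kantorovich give
$$
\Lambda\le\langle\lambda^{-1}\rangle\langle\lambda\rangle K\le(9/8)^2<4/3 .
$$

Suppose that $a>1$, and rescale $u$ so that $\langle u\rangle=1$. There is a $j^*\ge3$ with $u_j\le1$ for $j<j^*$ and $u_j\ge1$ for $j\ge j^*$. Thus $\lambda_j(u_j^2-1)\le\lambda_{j^*}(u_j^2-1)$ for every $j$, and
$$
\langle\lambda u^2\rangle\le\langle\lambda\rangle+\lambda_3(K-1).
$$
Put $\ell_j=\lambda_2/\lambda_j\in[1,2]$ and $x=\langle\ell\rangle$. We have $1/\ell_j\le(3-\ell_j)/2$. Lemma 4 of the Appendix and $\theta\ge a$ give
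$$
\frac{\lambda_3}{\lambda_2}(K-1)=\frac{3(\theta+2)^2}{4(\theta+1)(\theta+3)}(K-1)\le\frac a{3(a+1)}.
$$
Therefore
$$
\Lambda\le\frac{x(3-x)}2+\frac{ax}{3(a+1)}. \tag{13}
$$

It remains to bound $x$. We have $\ell_j\le2(j-1)/j$. Moreover, (6) and $b\le\theta-1$ give
$$
\frac{\omega_{j+1}}{\omega_j}=\frac{j-1}{a+j}\cdot\frac{n-j}{n+\theta+j}\cdot\frac{(b+j)(\theta+2j+1)}{(\theta+j+1)(\theta+2j-1)}\le\frac{j-1}{a+j}.
$$
So the normalized weights $\omega_j$ are stochastically smaller than the probabilities $a^2(j-2)!/(a)_j$, $j\ge2$. We now use the classical series and bound
$$
\psi_1(a)=\sum_{j\ge1}\frac{(j-1)!}{j\,(a)_j}<\frac1a+\frac1{2a^2}+\frac1{6a^3}.
$$
They give $x\le2a^2\{\psi_1(a)-1/a\}\le1+1/(3a)$. The right side of (13) is increasing for $x\le3/2$, and substitution yields
$$
\Lambda\le\frac43-\frac{(a-1)^2}{18a^2(a+1)}\le\frac43.\qquad∎
$$

## 5 Asymptotic efficiency in the general case

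Let $\widetilde W_m(y)=(y+a+1)_m/\mathbb E_1(Y+a+1)_m$. If $X$ is the beta variable underlying $\mathcal B(n-1,a+1,b+1)$, then $\widetilde W_m(Y)=\mathbb E(X^m\mid Y)/\mathbb E(X^m)$. Jensen's inequality gives, for integers $l\ge1$,
$$
\mathbb E_1\big(\widetilde W_m^{\,l}\big)\le\frac{(a+1)_{lm}}{\{(a+1)_m\}^l}\le\frac{(lm)!}{(m!)^l}\le l^{lm}. \tag{14}
$$

Polynomials approximate the score well when $a$ is large. When $a$ is small, we approximate it using products $\widetilde W_mF$ and then replace $F$ by a member of a fixed space.

**Lemma 3.** *Let $d\ge1$ and $0\le p\le2d$. If $a\ge8d$, then $D_d^2\le2^{p+2-8d}J^{(p)}$. If $a<8d$, then*
$$
D_d\le2^{-d-1}\sqrt{J^{(p)}}+2\Big(\frac{16}{81}\Big)^d\sqrt J\,\sum_{m=0}^d(m+1)\sqrt{V_m}, \tag{15}
$$
*where $V_m=\mathbb E_1(\widetilde W_m^2\,\mathbb 1\{Y\ge4d\})$.*

*Proof.* By (4), $\mathcal A\mathcal F_d$ contains $Q_j$ for $1\le j\le\min\{n,8d+1\}$. We may therefore assume $n\ge8d+2$, and it suffices to approximate $S$ after applying the projection $\Pi$ onto the span of the $Q_j$ with $j\ge8d+2$.

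Let $a\ge8d$, and put $T_j=\prod_{l=p+2}^{j-1}l/(a+l)$. By (8), $w_j\le w_{p+2}T_j$. The identity $(a-1)T_j=(a+j-1)T_j-(a+j)T_{j+1}$ telescopes, so
$$
D_d^2\le\sum_{j\ge8d+2}w_j\le\frac{8d+1}{a-1}\,T_{8d+1}\,w_{p+2}\le2^{p+2-8d}J^{(p)}.
$$

Let $a<8d$, and put $\nu_l=\mu_{l+1}-\mu_1=l(l+\theta+1)$. Apply (7) to $\mathcal B(n-1,a+1,b+1)$ at degree $j-1$. Together with (3) and (12), this gives, for $j\ge m+2$,
$$
\mathbb E_0\{Q_j\mathcal A(\widetilde W_mF)\}=-\xi s_j\,\frac{\mu_j}{\mu_j-\mu_1}\prod_{l=1}^m\frac{-\nu_l}{\mu_j-\mu_{l+1}}
=-\frac{\xi s_j}{c_m}\{\pi_m(j)-\pi_{m+1}(j)\},
$$
where $c_m=\prod_{l=1}^m\mu_l/\nu_l\in(0,1]$.

Set $G=\sum_{m=0}^dc_m\widetilde W_m$. The sum over $m$ telescopes, so the $j$th coefficient of $S+\xi^{-1}\mathcal A(GF)$ is $\pi_{d+1}(j)s_j$ for $j\ge d+2$. For $j\ge2d+3$,
$$
|\pi_{d+1}(j)|\le\binom{j-1}{d+1}^{-1}\le2^{-d-1}.
$$
Therefore
$$
\|\Pi\{S+\xi^{-1}\mathcal A(GF)\}\|\le2^{-d-1}\sqrt{J^{(p)}}. \tag{16}
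$$

Take $\widetilde F$ and $\eta=F-\widetilde F$ from Lemma 5 of the Appendix with $q=4d$, and put $\sigma=(16/81)^d$. Since $G$ is a polynomial of degree $d$, the product $G\widetilde F$ belongs to $\mathcal F_d$. We have $\Delta\widetilde W_m=m\widetilde W_m\Delta F$, and hence
$$
|\Delta(\widetilde W_m\eta)(y)|=|\widetilde W_m(y)\Delta\eta(y)+\eta(y+1)\Delta\widetilde W_m(y)|
\le(m+1)\,\sigma\,\widetilde W_m(y)\,\Delta F(y)\,\mathbb 1\{y\ge4d\}.
$$
The function $(n-1-y)/(y+a+1)$ is decreasing, whereas $\widetilde W_m^2\,\mathbb 1\{y\ge4d\}$ is non-decreasing. Chebyshev's inequality in (5) gives
$$
\mathcal E(\widetilde W_m\eta)\le(m+1)^2\sigma^2\,V_m\,\mathcal E(F).
$$
Finally, (5), (12) and $\lambda_j\le2$ imply $\|\Pi\mathcal Af\|^2\le2\mathcal E(f)$ for every $f$, and $\mathcal E(F)\le2\xi^2J$. So $\xi^{-1}\|\Pi\mathcal A(G\eta)\|$ is at most the second term of (15). Adding (16) completes the proof. ∎

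**Theorem 2.** *For all $d\ge0$, $n,k\ge2$ and $\boldsymbol\alpha\in(0,\infty)^k$, the efficiency of $\mathrm{HA}_d$ is at least $\max\{1/2,\ 1-2^{7-2d}\}$.*

*Proof.* By Theorem 1, (11) and Lemma 2, it suffices to show that $D_d\le8\cdot2^{-d}\sqrt J$ for $d\ge1$. We use Lemma 3 with $p=0$. The case $a\ge8d$ is immediate.

For $a<8d$, (14) gives $V_m\le4^m$. Since $\sum_{m=0}^d(m+1)2^m=d2^{d+1}+1$,
$$
\frac{2^dD_d}{\sqrt J}\le\frac12+(4d+2^{1-d})\Big(\frac{64}{81}\Big)^d\le\frac12+\frac4{e\log(81/64)}+1<8.\qquad∎
$$

For exact compositions, the ordering of SA and M2 depends on the shapes and on the linear combination. For counts, harmonic estimators of high enough order are free of both restrictions.

**Theorem 3.** *For each $p\ge2$ there is an integer $d_0(p)$ with the following property. Let $d\ge d_0(p)$ and $n,k\ge2$. Let $\boldsymbol\Sigma$ be the asymptotic covariance matrix of any moment-type estimator whose moment functions are polynomials of degree at most $p$. Then $\boldsymbol\Sigma-\boldsymbol\Sigma_d$ is positive semidefinite at every $\boldsymbol\alpha$, and it is positive definite if $n\ge p+2$.*

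*Proof.* By Proposition 1 and Lemma 2, $\boldsymbol\Sigma^{-1}\preceq\mathbf I-\operatorname{diag}(J_i^{(p)})$. In view of (11), it suffices to prove that $D_d^2\le J^{(p)}/4$ for all large $d$, uniformly in $n,a,b$.

Let $d\ge p$. If $n\le8d+1$, then $D_d=0$. If $a\ge8d$, Lemma 3 gives the claim. So assume $n\ge8d+2$ and $a<8d$, and put $\zeta=\min\{1,n/\theta\}$.

Under $\mathbb E_1$, the factorial moment of order $2p$ is at most $\{n(a+2p)/\theta\}^{2p}$. Markov's inequality therefore gives $P(Y\ge4d)\le(12d\zeta)^{2p}$. By the Cauchy–Schwarz inequality and (14),
$$
\sqrt{V_m}\le4^m(12d\zeta)^{p/2}.
$$
For $2\le j\le p+1$, (6) gives
$$
\frac{w_{j+1}}{w_j}\ge\frac12\cdot\frac{n-j}{n+\theta+j}\cdot\frac{b+j}{\theta+j}\cdot\frac j{a+j}\ge\frac12\cdot\frac\zeta6\cdot\frac1{(5d)^2}=\frac\zeta{300d^2}.
$$
Hence $J\le pw_2+J^{(p)}\le(p+1)(300d^2/\zeta)^pJ^{(p)}$. The powers of $\zeta$ cancel in (15), leaving
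$$
D_d\le\Big\{2^{-d-1}+C\,d^{\,1+3p/2}\Big(\frac{64}{81}\Big)^d\Big\}\sqrt{J^{(p)}},
$$
where $C$ depends only on $p$. The factor in braces tends to zero. ∎

## 6 Bounds on the number of sample means

We now show that no other choice of moment functions improves the order of Theorem 2 when $n\ge k$. The argument compares the scores at finitely many parameter points under one reference distribution.

**Theorem 4.** *Let $n\ge k\ge2$, and let $r$ be an integer with $1\le r\le n/2$. Every moment-type estimator with $m\le(k-1)r/2$ means has efficiency less than $1-10^{-6r}$ at some $\boldsymbol\alpha$.*

*Proof.* Let $\boldsymbol\alpha^*=(1,\dots,1,2n-k+1)$, whose total is $2n$. For $i<k$ and integers $0\le t<r$, let $\boldsymbol\alpha^{it}$ be obtained by adding $t$ to its $i$th coordinate. Suppose that the efficiency is at least $1-\varepsilon$ at all these $(k-1)r$ points.

By (1), the $i$th score at $\boldsymbol\alpha^{it}$ is $H_{Y_i+t}$ plus a constant, and its variance is less than 2. By Proposition 1, it lies within squared distance $2\varepsilon$ of the span of $1$ and $h$, under the law $P^{it}$ of that point. The likelihood ratio satisfies
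$$
\frac{P^{it}(\mathbf y)}{P^*(\mathbf y)}=\frac{(1+t)_{y_i}}{y_i!}\cdot\frac{(2n)_t}{(3n)_t}\ge\Big(\frac23\Big)^r .
$$
So, in $L^2(P^*)$ modulo constants, every $H_{Y_i+t}$ lies within squared distance $2\varepsilon(3/2)^r$ of one subspace of dimension at most $m$.

We next bound the covariance matrix of these functions under $P^*$ from below. Let $h_i(y)=\sum_tx_{it}H_{y+t}$. For $i<k$ and $j\ge1$, we have $\rho_{ij}\le1/(2n-1)$. Since $(k-2)/(2n-1)\le1/2$, formula (9) gives
$$
\operatorname{Var}\sum_{i<k}h_i(Y_i)\ge\frac12\sum_{i<k}\operatorname{Var}h_i(Y_i).
$$
Each of these $Y_i$ has the law $\mathcal B(n,1,2n-1)$. Its mass at zero is at least $1/2$. The ratio of its masses at $y+1$ and $y$ is $(n-y)/(3n-y-2)$, which is at least $1/5$ for $y\le n/2$. Hence
$$
\operatorname{Var}h_i(Y_i)\ge\frac{5^{-r}}2\sum_{y=0}^r\{h_i(y)-\mathbb Eh_i\}^2\ge\frac{5^{-r}}8\sum_{y=0}^{r-1}\{\Delta h_i(y)\}^2=\frac{5^{-r}}8\,|\mathbf H\mathbf x_i|^2,
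$$
where $\mathbf H=\{1/(y+t+1)\}_{0\le y,t<r}$ is the Hilbert matrix.

This is the Gram matrix of the monomials on $[0,1]$. The coefficients of the shifted Legendre polynomials therefore give
$$
\operatorname{tr}\mathbf H^{-1}=\sum_{j<r}(2j+1)\sum_t\binom jt^2\binom{j+t}t^2\le\sum_{j<r}(2j+1)\,36^j\le144^{r-1},
$$
where we used $\sum_t\binom jt\binom{j+t}t\le\sum_t\binom jt2^{j+t}=6^j$. Thus every eigenvalue of the covariance matrix of the functions $H_{Y_i+t}$ is at least
$$
\lambda_*=\tfrac1{16}\,5^{-r}\,144^{-2(r-1)} .
$$

Projecting out a subspace of dimension at most $m$ subtracts a matrix of rank at most $m$. The covariance matrix of the residuals thus has at least $(k-1)r-m\ge(k-1)r/2$ eigenvalues that are at least $\lambda_*$. Its trace is at most $2\varepsilon(3/2)^r(k-1)r$. Consequently,
$$
\varepsilon\ge\frac{\lambda_*}4\Big(\frac23\Big)^r=324\cdot155520^{-r}>10^{-6r}.\qquad∎
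$$

**Theorem 5.** *Let $n\ge k\ge2$, $0<\varepsilon\le1/2$ and $L=\min\{n,\log(1/\varepsilon)\}$. Then*
$$
\frac{kL}{112}\le m^*(k,n,\varepsilon)\le400\,kL .
$$
*The upper bound holds for all $n,k\ge2$ and is achieved by a harmonic estimator.*

*Proof.* For the upper bound, take $d=\lceil\{7+\log_2(1/\varepsilon)\}/2\rceil$. Theorem 2 gives efficiency at least $1-\varepsilon$. Since $51d+9\le400\log(1/\varepsilon)$, Proposition 2 gives the number of means.

For the lower bound, let $r=\lfloor L/14\rfloor$. If $r=0$, then $m^*\ge k\ge kL/14$. Otherwise $r\le n/2$ and $10^{-6r}\ge\varepsilon$, so Theorem 4 gives $m^*>(k-1)r/2\ge kL/112$. ∎

**Remark 1.** Letting $\varepsilon\to0$ shows that, for $n\ge k$, full efficiency at every $\boldsymbol\alpha$ requires at least $kn/112$ means. Up to a constant factor, this is the size of the whole frequency table. Some regularity of $g$ is needed for any such bound: a single function whose values are linearly independent over the rationals has a sample mean that determines the entire empirical distribution.

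## 7 Concluding remarks

We have measured how much of the information in Dirichlet-multinomial counts a given number of sample means can retain. Classical moments of a fixed order retain a vanishing fraction in the worst case as the number of trials grows. Nine means per category always retain at least one half. For $n\ge k$, a loss of at most $\varepsilon$ costs a number of means of order $k\min\{n,\log(1/\varepsilon)\}$, and rational estimators achieve this order.

The bounds on the asymptotic covariance matrices are uniform in the parameters, but we have not studied finite-sample accuracy. We also do not claim that the constants are sharp; in particular, the order $d_0(p)$ supplied by our proof is large. Two cases remain open: the exact order of $m^*$ when there are many more categories than trials, and the extension to observations with unequal numbers of trials.

## Appendix

**Lemma 4.** *Let $a\ge1$, $b>0$ and $n\ge2$. Let $Z$ have the law $\mathcal B(n-1,a,b+2)$ conditioned on $Z\ge1$, and put $R=Z/(Z+a)$. Then*
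$$
\mathbb E(R)\,\mathbb E(1/R)-1\le\frac49\cdot\frac{a(a+3)}{(a+2)^2}.
$$

*Proof.* Let $Z'$ be an independent copy of $Z$. The left side equals
$$
\frac12\,\mathbb E\frac{a^2(Z-Z')^2}{ZZ'(Z+a)(Z'+a)}.
$$
Condition on $Z+Z'=s$, and write $z'=s-z$. Then $(Z+a)(Z'+a)\ge(a+1)(a+s-1)$.

The conditional law of $Z$ is proportional to $P_z\,\varphi(z)\varphi(z')$. Here $P_z\propto(a)_z(a)_{z'}/(z!\,z'!)$ is a probability on $\{1,\dots,s-1\}$, and $\varphi(z)=(b+2)_{n-1-z}/(n-1-z)!$, extended by zero, is log-concave. The product $\varphi(z)\varphi(z')$ is non-increasing in $|z-z'|$, while $(z-z')^2/(zz')$ is increasing. By Chebyshev's inequality, removing this product can only increase the expectation. It therefore suffices to prove that
$$
\tau_s:=\frac a{2(a+s-1)}\sum_zP_z\frac{(z-z')^2}{zz'}\le\frac49\Big\{1-\frac1{(a+2)^2}\Big\}. \tag{17}
$$
The right side is at least $32/81$. Since $a\ge1$, the law $P$ is symmetric and unimodal.

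We have $\tau_2=0$, $\tau_3\le1/4$ and $\tau_4\le4a/\{9(a+3)\}$, so (17) holds for $s\le4$. Let $s\ge5$. By symmetry,
$$
(a+s-1)\tau_s=\sum_z\frac{P_z}z\{z'(z+a)-z(z'+a)\}.
$$
For $z\le s-2$ we have $P_zz'(z+a)=P_{z+1}(z+1)(z'-1+a)$. Shifting the index gives
$$
\tau_s=\sum_{z=2}^{s-1}\frac{P_z}{z-1}-\frac{s-2}{s-1}P_1-\frac{1-P_1}{a+s-1}
=\sum_zP_z\chi_z-\frac{1-P_1}{a+s-1},
$$
where
$$
\chi_1=\chi_{s-1}=\frac1{2(s-2)}-\frac{s-2}{2(s-1)}\le-\frac5{24},\qquad
\chi_z=\frac1{2(z-1)}+\frac1{2(z'-1)}\quad(2\le z\le s-2).
$$

Suppose that $s\ge10$. The law $P$ is a mixture of uniform laws on sets $\{l,\dots,s-l\}$, and the average of $\chi$ over such a set is largest for $l=2$. Hence $\tau_s\le H_{s-3}/(s-3)\le H_7/7<32/81$.

Suppose that $5\le s\le9$. The sequence $(a)_z(a)_{z'}$ is symmetric and log-convex, so $P_z\le P_1\binom sz/s$. Furthermore, $\chi_z>4/9$ only for $z\in\{2,s-2\}$, and for $z=3$ when $s=6$. Therefore
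$$
\sum_zP_z\Big(\chi_z-\frac49\Big)\le P_1\Big[(s-1)\Big\{\frac1{18}+\frac1{2(s-3)}\Big\}+\frac5{27}\mathbb 1\{s=6\}-\frac{47}{36}\Big].
$$
For $s=5,\dots,9$, the positive terms in the bracket total $11/9$, $35/27$, $13/12$, $49/45$ and $10/9$. Each is less than $47/36$. Since $P_1\le1/4$,
$$
\tau_s\le\frac49-\frac3{4(a+8)}\le\frac49-\frac4{9(a+2)^2}.\qquad∎
$$

**Lemma 5.** *Let $q\ge3$ be an integer, $0<a<2q$ and $F(y)=\psi(y+a+1)$. There is an $\widetilde F$ in the span of $1,H_y,\dots,H_{y+2q-1}$ such that $\eta=F-\widetilde F$ vanishes on $\{0,\dots,q\}$ and, on the non-negative integers,*
$$
|\eta|\le(2/3)^q,\qquad|\Delta\eta|\le(2/3)^q\,\Delta F .
$$

*Proof.* If $a$ is an integer, then $F$ itself belongs to the span. Otherwise, we use rational interpolation. Put
$$
E(z)=\frac{(1-z)_q}{(1+a)_q}\cdot\frac{(-a)_{2q}}{(z)_{2q}},
$$
so that $E(-a)=1$. The function $\{1-E(z)\}/(z+a)$ vanishes at infinity, and its only poles are simple poles at $0,-1,\dots,1-2q$. It is therefore a combination of the functions $1/(z+l)$ with $0\le l<2q$. Since $\Delta H_{y+l}=1/(y+1+l)$, we can choose $\widetilde F$ so that $\eta(0)=0$ and $\Delta\eta(y)=E(y+1)\,\Delta F(y)$.

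The function $E$ vanishes at $1,\dots,q$. For integers $z>q$, we have $|(1-z)_q|\le(z)_q$, $(1+a)_q\ge q!$ and $|(-a)_{2q}|\le(2q)!$. Hence
$$
|E(z)|\le\frac{(q+1)_q}{(z+q)_q}\le\frac{(q+1)_q}{(2q+1)_q}\le\Big(\frac23\Big)^q .
$$
Finally, $z+q-1\le2z$ for $z>q$, so
$$
|\eta|\le\sum_{z>q}\frac{|E(z)|}z\le2\sum_{z>q}\frac{(q+1)_q}{(z+q-1)_{q+1}}=\frac3q\cdot\frac{(q+1)_q}{(2q+1)_q}\le\Big(\frac23\Big)^q.\qquad∎
$$
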